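# The Optimal Transient of Decentralized Link-Preserving Navigation in Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a team can approach prescribed goals when its links must be preserved and information crosses one link per sampling period. The agents move in $\mathbb R^n$, $n\ge2$, with speed at most $v$. They share a clock and have no obstacle or collision constraints. Every link of a fixed graph has length at most $\ell$ at the start and at the goal, and may never exceed $d>\ell$. We give an explicit function $\beta(D,t)$ and a protocol that keeps every agent within $\beta(D,t)$ of its goal at time $t$, on every graph, when the largest initial error is $D$. Each agent sends one number per period. Conversely, for every protocol that preserves the links of all such tasks, and for every $D$ and $t$, some task has error at least $\beta(D,t)-11d$. One protocol is therefore worst-case optimal, up to this additive constant, for all task sizes and times at once. The result allows any prior bound on $D$. When no bound is known, it gives the exact worst-case price of decentralization for long tasks, for every clearance $d-\ell$ and every sampling period. A tube feedback transfers the upper bound to uncertain non-affine agents that are fully actuated and have enough input authority.

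**Keywords:** Multi-Agent Systems, Decentralized Model Predictive Control, Connectivity Maintenance, Navigation, Tube-based Control, Performance Limits.

## 1 Introduction

*Decentralized Model Predictive Control* (MPC) is a standard way to steer a team under constraints that couple its members [1, 2]. A basic instance is *navigation with connectivity maintenance*: each agent must reach its own goal with bounded inputs, while linked agents stay within range. For speed-limited agents in free space, a central planner solves this problem in minimum time by moving everyone along straight segments with a common arrival time. The right arrival time depends on all the goals, however, and no single agent knows it. This paper computes the cost of that missing information.

Nikou and Dimarogonas [3] treat this task for uncertain non-affine agents by tube-based MPC. Assuming that the local problems are initially feasible, they obtain an input-to-state stability estimate whose transient term is left unspecified. They name the reduction of communication as the next problem. Later predictive schemes constrain the algebraic connectivity [4], or use local contracts that keep an initially feasible problem feasible [5]. The negotiation scheme of [6] is certified to be near-optimal once the negotiation has settled. These results do not identify the best transient available at a given rate of information exchange.

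*Link-preserving feedback laws* have a longer history [7, 8]. Progress and time-complexity bounds for particular local algorithms appear in [9, 10]. Centralized schedules of nearly minimum duration, up to a constant factor, are known for connected grid robots under a scale condition [11]. We know of no earlier result that determines the optimal transient over all decentralized link-preserving controllers.

The contributions concern speed-limited agents in free space, in the worst case over all graphs:

- We find the optimal error bound for every task size and time, up to the additive constant $11d$ (Theorem 1). The achievable progress is an explicit communication-free term plus one clearance $d-\ell$ per period, capped by the top speed and the distance to be covered. The converse allows unlimited messages, memory and prediction horizons.
- With no prior bound on the task size, we obtain the exact optimal speed on long tasks (Corollary 1). Without communication, nothing is lost if and only if $d\ge\sqrt2\,\ell$. With a fixed sampling period and vanishing clearance, the optimal speed is asymptotic to the clearance divided by the period.
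- We realize the protocol on the dynamics of [3], under an additional input-authority assumption (Theorem 2).
- We show that the small-clearance limitation is present for every norm whose unit ball is not a parallelotope, and absent for parallelotopes (Theorem 3).

Several ingredients are borrowed. Max-consensus is a familiar way to agree on an arrival time, see for example [12]. Lower bounds from indistinguishable neighborhoods are standard in distributed computing [13], as is averaging over symmetries in convex problems. The shrinking tube is a funnel controller [14]. The geometric obstruction is related to the extension of Lipschitz maps at bounded distance from a given map [15, 16], and the role of parallelotopes parallels Nachbin's theorem [17]. The proofs below do not use these works.

Section 2 introduces the function on which the solution rests, and Section 3 states the problem. Section 4 contains the results, Section 5 evaluates them numerically, and Section 6 concludes. The longer proofs are in the appendices.

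## 2 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean unless stated otherwise, and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. Fix $\alpha\in(0,\pi/4]$. For $\varphi\in[\alpha,\pi/2-\alpha]$, put

$$
a_1(\varphi)=\frac{\cos\varphi\cos(\varphi+\alpha)}{\cos\alpha},\qquad
a_2(\varphi)=\frac{\cos\varphi\cos(\varphi-\alpha)}{\cos\alpha},
$$

$$
r(\varphi)=\frac1{2\sin^2\alpha}\sqrt{\frac{\sin2\alpha}{\sin2\varphi}}\;
e^{(\varphi+\alpha-\pi/2)\cot\alpha}. \tag{1}
$$

On this interval,

$$
|\cot2\varphi|\le\cot2\alpha<\tfrac12\cot\alpha. \tag{2}
$$

Hence $(\log r)'=\cot\alpha-\cot2\varphi>0$. Write $r_0=r(\alpha)$ and $r_1=r(\pi/2-\alpha)=1/(2\sin^2\alpha)$.

**Definition 1.** The *profile* $P:[0,\infty)\to[0,1]$ is given by

$$
P(r)=r\ \ (r\le r_0),\qquad P(r(\varphi))=r(\varphi)a_2(\varphi),\qquad P(r)=1\ \ (r\ge r_1).
$$

The pieces agree at their endpoints, since $a_2(\alpha)=1$ and $a_2(\pi/2-\alpha)=2\sin^2\alpha$. For $\alpha=\pi/4$ the profile is $\min\{r,1\}$.

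**Lemma 1.**

1. $P$ is concave, nondecreasing and $1$-Lipschitz.
2. $W(r):=P(r)-rP'(r)$ vanishes for $r<r_0$. For $r>r_0$, $\log W$ is a concave nondecreasing function of $\log r$.
3. For $c>0$, let $\Phi_c(\xi)=cP(\|\xi\|/c)\,\xi/\|\xi\|$, with $\Phi_c(0)=0$. For all $x,g,x',g'\in\mathbb R^n$,

$$
\|x+\Phi_c(g-x)-x'-\Phi_c(g'-x')\|\le\frac{\max\{\|x-x'\|,\|g-g'\|\}}{\cos\alpha}. \tag{3}
$$

*Proof.* Put $b=a_2-a_1=\tan\alpha\sin2\varphi$. Differentiation gives

$$
r\frac{da_2}{dr}=-b,\qquad
\frac{d\log b}{d\log r}=\frac{2\cot2\varphi}{\cot\alpha-\cot2\varphi}\in\left(-\tfrac23,2\right). \tag{4}
$$

Thus $P'=a_1$ on $(r_0,r_1)$. Since $a_1$ decreases from $\cos2\alpha$ to $0$, item 1 follows. On the same interval $W=rb$, and (4) shows that $d\log W/d\log r$ is positive and decreasing. Beyond $r_1$, $W$ continues with the constant value $1$. This proves item 2.

For item 3, let $A$ be the Jacobian of $\Phi_c$ at a point with $\|\xi\|=c\,r(\varphi)$. It is symmetric, with radial eigenvalue $a_1$ and tangential eigenvalue $a_2$. We have $1-a_{1,2}=\sin\varphi\sin(\varphi\pm\alpha)/\cos\alpha$, and therefore

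$$
\frac{A^2}{\cos^2\varphi}+\frac{(I-A)^2}{\sin^2\varphi}=\frac{I}{\cos^2\alpha}. \tag{5}
$$

By Cauchy–Schwarz, $\|A\nu\|+\|(I-A)\nu\|\le1/\cos\alpha$ for every unit vector $\nu$. This inequality is convex in $A$ and also holds for $A=I$ and $A=0$. The Jacobian is $I$ for $\|\xi\|<cr_0$. For $\|\xi\|>cr_1$ it is a convex combination of $0$ and the matrix for $\varphi=\pi/2-\alpha$. The inequality thus holds in all three regions, and by duality

$$
\|(I-A)y+Ay'\|\le\max\{\|y\|,\|y'\|\}/\cos\alpha .
$$

Integrate along the segment from $(x',g')$ to $(x,g)$. Along it, the argument of $\Phi_c$ is either constant or meets the two boundary spheres finitely often. ∎

## 3 Problem Formulation

### 3.1 System Model

The agents are the vertices of a finite connected undirected graph, whose edges are called *links*. The neighbors of agent $i$ form the set $\mathcal N_i$. As in [3], the physical dynamics are

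$$
\dot x_i=f_i(x_i,u_i)+w_i,\qquad u_i\in\mathcal U_i\subseteq\mathbb R^n,\qquad \|w_i\|\le\widetilde w_i, \tag{6}
$$

with $x_i\in\mathbb R^n$ and $n\ge2$. We first study *nominal trajectories* $\bar x_i$, which are constrained only by a speed bound $v>0$. Section 4.3 returns to (6).

The agents share a clock. Neighbors exchange information, including measurements of each other, at the times $0,\delta,2\delta,\dots$. For a scheme that relays several messages per control update, $\delta$ is the time needed for one hop. We allow $\delta=\infty$, with $t/\delta=0$.

### 3.2 Objectives

Fix a range $d$, a length $\ell\in(0,d)$ and a prior bound $\bar D\in(0,\infty]$. The *clearance* is $\varepsilon=d-\ell$. All agents know $d,\ell,v,\delta$ and $\bar D$.

**Definition 2.** A *task* consists of a graph, initial states $x_i(0)$ and goals $g_i$, such that every link $\{i,j\}$ satisfies

$$
\|x_i(0)-x_j(0)\|\le\ell,\qquad\|g_i-g_j\|\le\ell .
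$$

The *displacement* of agent $i$ is $\xi_i=g_i-x_i(0)$. The *size* of the task is $\max_i\|\xi_i\|$, and it must be at most $\bar D$. A task is a *translation* if all its displacements are equal.

**Definition 3.** A *protocol* assigns to every task trajectories $\bar x_i:[0,\infty)\to\mathbb R^n$ such that:

1. $\bar x_i(0)=x_i(0)$, and $\bar x_i$ is $v$-Lipschitz;
2. $\|\bar x_i(t)-\bar x_j(t)\|\le d$ for all links and all times;
3. $\bar x_i(t)$ is determined by the graph, the initial states, and the goals of the agents within $\lfloor t/\delta\rfloor+1$ hops of $i$.

Item 3 lets each agent know the whole graph and all initial states, so that only the goals need to be communicated. This freedom strengthens the lower bound. The protocol we construct does not use it.

### 3.3 Problem Statement

For a given protocol, let $E(D,t)$ be the supremum of $\|\bar x_i(t)-g_i\|$ over all agents in all tasks of size at most $D$. A central planner achieves $\max\{0,D-vt\}$.

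**Problem 1.** Find the smallest possible $E(D,t)$ for each $D\le\bar D$ and $t>0$, and decide whether one protocol attains these values simultaneously.

## 4 Main Results

From now on, the profile is taken with

$$
\alpha=\min\{\pi/4,\ \arccos(\ell/d)\},
$$

so that $\ell/\cos\alpha\le d$.

### 4.1 Motion without Communication

By (3), all links are preserved if every agent is placed at $x_i(0)+\Phi_c(\xi_i)$ with a common $c$. We increase $c$ as fast as the largest possible displacement permits. For $0<vt<\bar D$, define $c(t)$ by

$$
c(t)\,P\big(\bar D/c(t)\big)=vt,
$$

with $c(t)=vt$ if $\bar D=\infty$. The solution is unique, because the left side has derivative $W(\bar D/c)$ in $c$ and increases strictly from $0$ to $\bar D$ on $(0,\bar D/r_0)$. Set

$$
p(t,D)=c(t)\,P\big(D/c(t)\big), \tag{7}
$$

with $p(0,D)=0$ and $p(t,D)=D$ for $vt\ge\bar D$.

**Lemma 2.** For $0<D\le\bar D$, the function $p(\cdot,D)$ is concave and nondecreasing, and $p(t,D)\le\min\{D,vt\}$. The ratio $p(t,D)/D$ is nonincreasing in $D$.

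*Proof.* The function is continuous in $t$. For $vt<\bar D$, apart from finitely many times,

$$
\partial_tp(t,D)=v\,\frac{W(D/c)}{W(\bar D/c)},\qquad W(\infty):=1 .
$$

By Lemma 1(2), the quotient lies in $[0,1]$ and does not increase with $c$. The remaining claims follow from Lemma 1(1) and $P(0)=0$. ∎

### 4.2 Decentralized Design of the Nominal Trajectories

Each exchange permits additional progress of one clearance. For an integer $k\ge0$ and $M>0$, define

$$
F_k(t,M)=\frac1M\min\Big\{M,\ vt,\ p(t,M)+\varepsilon\min\{k,t/\delta\}\Big\}, \tag{8}
$$

and put $F_k(t,0)=1$.

**Algorithm 1** (executed by agent $i$).

- **Step 0.** Set $M_i^0=\|\xi_i\|$.
- **Step 1.** At time $k\delta$, send $M_i^k$ to the neighbors and set $M_i^{k+1}=\max_{j\in\mathcal N_i\cup\{i\}}M_j^k$.
- **Step 2.** At every time $t$, follow

$$
\bar x_i(t)=x_i(0)+\lambda_i(t)\xi_i,\qquad
\lambda_i(t)=\max_{0\le k\le\lfloor t/\delta\rfloor+1}F_k(t,M_i^k). \tag{9}
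$$

**Theorem 1.** Let $n\ge2$. For finite $D\in(0,\bar D]$ and $t>0$, put

$$
\boxed{\ \beta(D,t)=\max\Big\{0,\ \ D-vt,\ \ D-p(t,D)-\frac{\varepsilon t}{\delta}\Big\}.\ } \tag{10}
$$

1. Algorithm 1 is a protocol, and it satisfies $E(D,t)\le\beta(D,t)$ for all $D$ and $t$.
2. Every protocol satisfies $E(D,t)\ge\beta(D,t)-11d$ for all $D$ and $t$. An error at least this large occurs in a translation of size $D$, on a graph of maximum degree at most four.

*Proof.* **Achievability** is proved in Appendix A. The **converse** is proved in Appendices B and C. ∎

**Remark 1.** A translation would be easy if the agents knew that it was one. The difficulty is a lever effect: pulling the ends of a sagging chain slightly apart forces its midpoint to move far. An agent that sees only a translation cannot exclude a cascade of such levers just beyond the part of the graph it has heard from. Too much progress would then force another agent to exceed its speed bound.

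Let $T(D)$ be the infimum of the times after which $E(D,\cdot)$ vanishes. The *guaranteed speed* of a protocol is $\limsup_{D\to\infty}D/T(D)$. For a central planner it equals $v$.

**Corollary 1.** Let $n\ge2$, $\bar D=\infty$ and $\sigma=\varepsilon/(v\delta)$. The largest guaranteed speed of any protocol is exactly $\eta v$, where

$$
\eta=\max\{r\in(0,1]:\ r-P(r)\le\sigma\}. \tag{11}
$$

Algorithm 1 satisfies $T(D)\le D/(\eta v)$ for every $D$. In particular:

1. If $\delta=\infty$, the algorithm needs no messages, and the optimal slowdown is
$$
1/\eta=2\sin^2\alpha\ \exp\big((\pi/2-2\alpha)\cot\alpha\big).
$$
It equals $1$ if and only if $d\ge\sqrt2\,\ell$.
2. If $d$, $v$ and $\delta<\infty$ are fixed and $\varepsilon\to0$, then $\eta v=(1+o(1))\,\varepsilon/\delta$.

*Proof.* With $r=D/(vt)$, we have $\beta=vt\max\{0,\,r-1,\,r-P(r)-\sigma\}$. Since $r-P(r)$ is nondecreasing, this vanishes for $r\le\eta$. For fixed $r>\eta$ it tends to infinity with $D$. Theorem 1 now gives (11).

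If $\delta=\infty$, the term $k=0$ attains the maximum in (9), and $\eta=r_0$. For $\alpha<\pi/4$ we have $r_0=P(r_0)<P(r_1)=1$. This proves item 1.

In item 2, $\sigma$ is of order $\alpha^2$, so eventually $r_0<\sigma\le\eta<r_1$. Write $\eta=r(\varphi)$. By (1),

$$
\pi/2-\alpha-\varphi\le\tan\alpha\,\log(r_1/\sigma)\to0 .
$$

Thus $a_2(\varphi)\to0$, and $\sigma\le\eta\le\sigma/(1-a_2(\varphi))$. ∎

In [3], the links are all the pairs that are initially within range. In dimension at least three, the converse holds to leading order for these graphs as well.

**Proposition 1.** Let $n\ge3$, and fix $D\le\bar D$ and $t>0$. For each $\Lambda>0$, take a protocol with prior bound $\Lambda\bar D$ that is defined only on tasks whose links are exactly the pairs initially within distance $d$. Its worst-case error over these tasks satisfies

$$
E(\Lambda D,\Lambda t)\ge\Lambda\beta(D,t)-o(\Lambda)\qquad(\Lambda\to\infty).
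$$

*Proof.* See Appendix D. ∎

This matches Theorem 1(1), since $\beta$ is homogeneous of degree one in $(D,t,\bar D)$.

### 4.3 Feedback Control Design

Let $\vartheta>0$ be a tube radius, and let the physical range be $d+2\vartheta$. Let $\mathcal D$ be a convex workspace containing all the balls $\mathcal B(x_i(0),\vartheta)$ and $\mathcal B(g_i,\vartheta)$.

**Assumption 1.** Each $f_i$ is continuously differentiable, and $\mathcal U_i\supseteq\mathcal B(0,\widetilde u_i)$. On $\mathcal D\times\mathcal B(0,\widetilde u_i)$, the symmetric part of $\partial f_i/\partial u$ is at least $\underline J_iI$, with $\underline J_i>0$. Moreover,

$$
\underline J_i\widetilde u_i>C_i:=\sup_{x\in\mathcal D}\|f_i(x,0)\|+\widetilde w_i+v .
$$

The Jacobian condition is the controllability assumption of [3]. The last inequality is additional. Choose $k_i\ge0$ such that $\gamma_i:=(C_i+k_i\vartheta)/(\underline J_i\widetilde u_i)<1$, and put $\vartheta_i(t)=\vartheta e^{-k_it}$.

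**Theorem 2.** Suppose that Assumption 1 holds. Let $\bar x_i$ be given by Algorithm 1, and apply

$$
u_i=-\widetilde u_i\,(x_i-\bar x_i)/\vartheta_i(t).
$$

For every task and all admissible measurable disturbances, the inputs stay in $\mathcal U_i$, the states stay in $\mathcal D$, and all links stay shorter than $d+2\vartheta$. If the task has size at most $D$, then

$$
\|x_i(t)-g_i\|\le\beta(D,t)+\vartheta e^{-k_it}.
$$

*Proof.* Let $z_i=x_i-\bar x_i$, so that $z_i(0)=0$. While $\|z_i\|<\vartheta_i$, the state and input constraints hold. Integrating the Jacobian from $0$ to $u_i$ gives

$$
z_i^\top\big(f_i(x_i,u_i)-f_i(x_i,0)\big)\le-\underline J_i\widetilde u_i\|z_i\|^2/\vartheta_i .
$$

For almost every time at which $\gamma_i\vartheta_i<\|z_i\|<\vartheta_i$, it follows that

$$
\tfrac{d}{dt}\|z_i\|<C_i-\gamma_i\underline J_i\widetilde u_i=-k_i\vartheta\le\gamma_i\dot\vartheta_i .
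$$

Hence the solution exists for all time and $\|z_i\|\le\gamma_i\vartheta_i$. The claims follow from Theorem 1(1). ∎

**Remark 2.** The converse also applies to physical controllers. A controller with the information pattern of Section 3.1 that preserves the links of all tasks defines a protocol when $w_i=0$. Here $d$ is its physical range and $v$ is a bound on its closed-loop speeds. For $\dot x_i=u_i+w_i$ with $\|u_i\|\le\widetilde u$ and $\|w_i\|\le\widetilde w<\widetilde u$, the disturbance $w_i=-(\widetilde w/\widetilde u)u_i$ gives the converse with $v=\widetilde u-\widetilde w$. Theorem 2 is available for every smaller $v$.

### 4.4 Other Norms

Now measure links, speeds and task sizes in one arbitrary norm on $\mathbb R^n$.

**Theorem 3.** Let $\bar D=\infty$. For every norm, some protocol has guaranteed speed at least $\min\{v,\varepsilon/\delta\}$.

1. If the unit ball is a parallelotope, then $E(D,t)=\max\{0,D-vt\}$ is attained without communication.
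2. Otherwise, for each $\theta\in(0,1)$ there is $\kappa_0>1$, depending only on $\theta$ and the norm, such that whenever $d/\ell<\kappa_0$, every protocol has guaranteed speed at most $\varepsilon/\delta+\theta v$.

*Proof.* See Appendix E. ∎

## 5 Numerical Results

The table gives rounded values of the optimal slowdown $1/\eta$. They are evaluated from (1) and (11), and involve no simulation.

| $\ell/d$ | No communication | $\sigma=0.1$ |
|---|---|---|
| $\le1/\sqrt2$ | $1$ | $1$ |
| $0.9$ | $1.51$ | $1.15$ |
| $0.95$ | $3.36$ | $1.74$ |
| $0.99$ | $335$ | $4.8$ |
| $0.999$ | $9.5\times10^{11}$ | $8.7$ |

At $\sigma=0.1$, advancing by one clearance per period gives a slowdown of $10$. When the clearance is a tenth of the range, the optimal protocol is almost nine times faster than that rule, and it loses little even without messages. When the clearance is a thousandth of the range, messages are essential, and no protocol improves much on the simple rule.

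## 6 Conclusions and Future Research

For speed-limited agents in free space, the worst-case optimal transient of link-preserving navigation is (10), up to $11d$. Straight-line motion and a scalar max-consensus attain it. Exchanging whole predicted trajectories cannot improve the worst-case error by more than this constant.

The graphs in the converse can be very large, and the optimum for a prescribed small team remains open. So does the optimum when the graph must be the initial proximity graph in the plane. Obstacles, collision avoidance, acceleration bounds and communication between unlinked agents are not covered.

## Appendices

### A. Achievability in Theorem 1

The number $M_i^k$ is the largest displacement norm within $k$ hops of $i$, so item 3 of Definition 3 holds. By Lemma 2, $F_k(t,M)$ is nonincreasing in $M$, and $F_0(t,M)=p(t,M)/M$.

**Error.** Let $k=\lfloor t/\delta\rfloor+1$. In a task of size at most $D$,

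$$
\|\bar x_i(t)-g_i\|=\|\xi_i\|(1-\lambda_i(t))\le D\big(1-F_k(t,D)\big)=\beta(D,t).
$$

**Speed.** For $k\ge t/\delta$, the function $F_k(t,\cdot)$ does not depend on $k$, while $M_i^k$ is nondecreasing in $k$. The maximum in (9) may therefore be taken over all $k\ge0$.

For $M>0$, the function $t\mapsto MF_k(t,M)$ is concave, nondecreasing, zero at $0$ and at most $vt$. It is thus $v$-Lipschitz. Since $\|\xi_i\|\le M_i^k$, the function $\|\xi_i\|\lambda_i$ is a supremum of $v$-Lipschitz functions that vanish at $0$. This proves item 1.

**Links.** Fix $t>0$ and a link $\{i,j\}$. We may assume $\rho:=\max\{\|\xi_i\|,\|\xi_j\|\}>0$. Say that $i$ is *ahead* if $\lambda_i>F_0(t,\|\xi_i\|)$. In that case $\lambda_i=F_k(t,M)$ for some $k\ge1$, where $M=M_i^k\ge\max\{\rho,M_j^{k-1}\}$. Consequently,

$$
\lambda_j\ge F_{k-1}(t,M)\ge\lambda_i-\varepsilon/\rho. \tag{12}
$$

Define $(\zeta_i,\zeta_j)$ to be $(\lambda_i,\lambda_j)$ if both agents are ahead, and $(0,0)$ if neither is. If only $i$ is ahead, take $(\lambda_i,\min\{\lambda_i,\lambda_j\})$, and symmetrically if only $j$ is. By (12), $|\zeta_i-\zeta_j|\le\varepsilon/\rho$. At both agents,

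$$
\lambda=\max\{F_0(t,\|\xi\|),\zeta\}.
$$

Interpolate the initial states, the displacements and $\zeta$ affinely from $i$ to $j$. This gives functions $x(s),\xi(s),\zeta(s)$ on $[0,1]$. Put $\mu(s)=F_0(t,\|\xi(s)\|)$ and

$$
Y_1=x+\mu\xi,\qquad Y_2=x+\zeta\xi .
$$

The curve $Y_1$ is $d$-Lipschitz by (3), or trivially if $vt\ge\bar D$. So is $Y_2$, because

$$
\|Y_2'\|=\|(1-\zeta)x'+\zeta(x+\xi)'+\zeta'\xi\|\le\ell+\varepsilon=d .
$$

If $\mu-\zeta$ has the same weak sign at both ends, then $\bar x_i(t)$ and $\bar x_j(t)$ are the endpoints of one of these curves. Otherwise $\mu(s)=\zeta(s)$ for some $s$, and the curves meet there. The distance between the agents is then at most $sd+(1-s)d=d$. ∎

### B. A Necessary Condition on Every Protocol

This appendix is valid in any norm. A *frame* is a finite directed graph with the following data.

- Each node $i$ carries a vector $\xi_i$ with $\|\xi_i\|\le\bar D$.
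- Each edge $\omega$, from $\omega^-$ to $\omega^+$, carries a vector $q_\omega$ and an integer $m_\omega\ge1$ with
$$
\|q_\omega\|\le m_\omega\ell,\qquad\|q_\omega+\xi_{\omega^+}-\xi_{\omega^-}\|\le m_\omega\ell .
$$
- Some nodes are *anchors*. An anchor has $\|\xi_i\|=D$ and carries a vector $\nu_i$ of dual norm one with $\nu_i^\top\xi_i=D$.

The vectors $q_\omega$ need not sum to zero around cycles.

**Lemma 3.** Suppose that, under some protocol, all errors at time $t$ are at most $E$ in all translations of size $D$. Then every frame admits vectors $z_i$ such that

$$
\begin{aligned}
&\|z_i\|\le vt&&\text{at every node},\\
&\|q_\omega+z_{\omega^+}-z_{\omega^-}\|\le m_\omega d&&\text{on every edge},\\
&\nu_i^\top z_i\ge D-E-\varepsilon(t/\delta+1)&&\text{at every anchor}.
\end{aligned}\tag{13}
$$

If all degrees in the frame are at most four, and those of the anchors at most three, the hypothesis is needed only on graphs of maximum degree at most four.

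*Proof.* **Step 1.** Suppose first that $q_\omega=x_{\omega^+}-x_{\omega^-}$ for some points $x_i$. Treat each connected component separately. Place an agent with displacement $\xi_i$ at $x_i$. Divide each edge into $m_\omega$ equal links, interpolating the displacements affinely.

Let $h=\lfloor t/\delta\rfloor+1$. To each anchor $i$, attach a path of $h$ agents, called its *tail*. Place them at $x_i+j\ell\xi_i/D$, $j=1,\dots,h$, and give them all the displacement $\xi_i$. The result is a task. Put $z_i=\bar x_i(t)-x_i$. The first two lines of (13) follow from Definition 3.

Within $h$ hops of the tip of the tail, the goals agree with those of the translation by $\xi_i$ on the same graph and initial states. The position $y$ of the tip at time $t$ is therefore within $E$ of its goal, and

$$
\nu_i^\top(y-x_i)\ge h\ell+D-E .
$$

The links of the tail give $\nu_i^\top(y-x_i-z_i)\le hd$. Subtracting yields the third line of (13).

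**Step 2.** For a general frame and an integer $Q$, form a *cover*. Its nodes are the pairs $(i,j)$, where $j=(j_\omega)$ has one coordinate in $\{1,\dots,Q\}$ for each edge. The node $(i,j)$ inherits the data of $i$ and is placed at $\sum_\omega j_\omega q_\omega$. Whenever $j_\omega<Q$, join $(\omega^-,j)$ to $(\omega^+,j+\mathbf 1_\omega)$ by a copy of $\omega$, where $\mathbf 1_\omega$ is the coordinate vector. Degrees do not increase, and Step 1 applies to the cover.

Let $z_i$ be the average over $j$ of the resulting vectors $z_{(i,j)}$. The first and third lines of (13) are preserved. Averaging over the copies of an edge omits a fraction $1/Q$ of the indices at each end. The second line therefore holds up to $4vt/Q$. Let $Q\to\infty$ and take a convergent subsequence. ∎

### C. The Converse in Theorem 1

Every translation of size $D$ has error at least $\max\{0,D-vt\}$. We may thus assume that $\beta>11d$ and that the third term of (10) is strictly the largest. Then $D>11d$ and $p(t,D)<\min\{D,vt\}$.

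It follows that $\alpha<\pi/4$, so $\ell=d\cos\alpha$, and that $vt<\bar D$. Write $c=c(t)$, $\Phi=\Phi_c$, $p(\rho)=p(t,\rho)$ and $R=\min\{\bar D,cr_1\}$. Then

$$
cr_0<D<R,\qquad p(R)=vt .
$$

We construct a planar frame for which (13), with $E=\beta-11d$, has no solution.

**Step 1: a link that $\Phi$ stretches almost to length $d$.** Let $D\le\rho\le R-d$, and write $\rho=c\,r(\varphi)$. The Jacobian of $\Phi$ at $\xi=(\rho,0)$ is $A=\operatorname{diag}(a_1,a_2)$. By (2), there is $\psi\in(\pi/6,\pi/3)$ with $\cos2\psi=-\tan\alpha\cot2\varphi$. Equivalently,

$$
\cos^2\psi\cos^2(\varphi+\alpha)+\sin^2\psi\cos^2(\varphi-\alpha)=\cos^2\varphi .
$$

For $\nu=(\cos\psi,\sin\psi)$, this identity and (5) show that

$$
y=\frac{\cos\alpha}{\sin^2\varphi}(I-A)\nu,\qquad
y'=\frac{\cos\alpha}{\cos^2\varphi}A\nu
$$

are unit vectors. They satisfy

$$
\nu^\top\big((I-A)y+Ay'\big)=\frac1{\cos\alpha},\qquad
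y-y'=\frac{2\sin\alpha}{\sin2\varphi}(\cos\psi,-\sin\psi). \tag{14}
$$

For a parameter $s\in[1/2,1]$, put

$$
q=s\ell y,\qquad \xi'=\xi+s\ell(y-y'),\qquad \rho'=\|\xi'\| .
$$

Both $q$ and $q+\xi-\xi'=s\ell y'$ have norm at most $\ell$. The step length is

$$
\Delta=\|\xi'-\xi\|=sd\,\frac{\sin2\alpha}{\sin2\varphi}\le d .
$$

The norm increases along the segment from $\xi$ to $\xi'$, and

$$
\rho+\tfrac14d\sin2\alpha\le\rho'\le\rho+d\le\min\{R,\tfrac{12}{11}\rho\}. \tag{15}
$$

At a point $x$ of this segment, the Jacobian of $\Phi$ is $a_2I-b\,xx^\top/\|x\|^2$. In a unit direction, the derivatives of $a_2$, of $b$ and of the projection $xx^\top/\|x\|^2$ are bounded by $b/\|x\|$, $2b/\|x\|$ and $1/\|x\|$ respectively. The first two bounds come from (4). The derivative of the Jacobian thus has norm at most $4b/\|x\|$.

By (4) and (15), $b/\|x\|$ is at most $12/11$ times its value at $\xi$. At $\xi$ we have $b\Delta=2sd\sin^2\alpha\le d$. Taylor's formula and (14) now give

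$$
\nu^\top\big(q+\Phi(\xi)-\Phi(\xi')\big)\ge sd-\frac{24}{11}\,\frac{d\Delta}{\rho}. \tag{16}
$$

Let $\tau$ be the angle between $\xi$ and $\xi'$. Then $\sin\tau=\Delta\sin\psi/\rho'\le1/11$, and $\nu^\top\xi'/\rho'=\cos(\psi+\tau)>0$. Moreover,

$$
\cos\psi-\cos(\psi+\tau)\ge\sin\psi\sin\tau\ge\frac{11}{48}\,\frac\Delta\rho .
$$

Since $110/48>24/11$, every $s$ sufficiently close to $1$ satisfies

$$
10d\big(\cos\psi-\cos(\psi+\tau)\big)\ge(1-s)d+\frac{24}{11}\,\frac{d\Delta}\rho. \tag{17}
$$

The angle $\tau$ is continuous and strictly increasing in $s$. Choose such an $s$ for which $\tau/\pi$ is rational.

**Step 2: excess progress propagates across the link.** Suppose that real numbers $h,h'$ satisfy

$$
\|q+h\xi/\rho-h'\xi'/\rho'\|\le d. \tag{18}
$$

Take the inner product with $\nu$ and use (16). This gives

$$
\big(h'-p(\rho')\big)\cos(\psi+\tau)\ge\big(h-p(\rho)\big)\cos\psi-(1-s)d-\frac{24}{11}\,\frac{d\Delta}\rho .
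$$

By (17),

$$
h\ge p(\rho)+10d\quad\Longrightarrow\quad h'\ge p(\rho')+10d. \tag{19}
$$

**Step 3: the frame.** Start at $\rho_0=D$. While $\rho_k\le R-d$, apply Step 1 with $\rho=\rho_k$ to obtain $\xi_k,\xi_k',q_k,\tau_k$, and set $\rho_{k+1}=\|\xi_k'\|$. By (15), this stops at some $\rho_K\in(R-d,R]$, possibly with $K=0$.

The rotations by the angles $\tau_k$ and the reflection in the first axis generate a finite group $\Gamma$. The nodes of the frame are the vectors $\gamma(\rho_k,0)$, for $\gamma\in\Gamma$ and $0\le k\le K$. Each node carries itself as its displacement. For each $k<K$ and $\gamma\in\Gamma$, add an edge from $\gamma\xi_k'$ to $\gamma\xi_k$, with vector $\gamma q_k$ and $m_\omega=1$. The anchors are the nodes $\xi$ of norm $D$, with the vector $\xi/D$ as $\nu_i$.

Each node is fixed by exactly two elements of $\Gamma$. All degrees are therefore at most four, and those of the anchors at most two.

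Suppose that (13) has a solution $z$. Project it orthogonally onto the plane, and then replace $z_\xi$ by the average of $\gamma^{-1}z_{\gamma\xi}$ over $\Gamma$. The constraints are convex and $\Gamma$-invariant, so the result is again a solution. It commutes with $\Gamma$, including the reflection. Hence $z_\xi=h_k\xi/\rho_k$ on the nodes of norm $\rho_k$, for some numbers $h_k\le vt$.

The anchor constraint gives

$$
h_0\ge p(D)+11d-\varepsilon>p(D)+10d .
$$

The edge constraints give (18) at every step. Since $p$ is $1$-Lipschitz, (19) yields

$$
h_K\ge p(\rho_K)+10d\ge p(R)+9d>vt,
$$

which is a contradiction. By Lemma 3, some translation on a graph of maximum degree at most four has error greater than $\beta-11d$. ∎

### D. Proof of Proposition 1

As in Appendix C, we may assume that the third term of (10) is strictly the largest, so $d<\sqrt2\,\ell$. Take $\theta>0$ with $11\theta d<\beta$. Replacing $(d,\ell,\delta)$ by $(\theta d,\theta\ell,\theta\delta)$ leaves $\beta$ unchanged.

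For these parameters, Appendix C gives a planar frame for which (13), with $E=\beta-11\theta d$, has no solution. All $\|q_\omega\|$ can be taken as close to $\theta\ell$ as desired. By Step 2 of Lemma 3, some finite cover has no solution either.

By compactness, this remains true if the edge bound $\theta d$ is raised to $\theta'd$, with $\theta'>\theta$ close to $\theta$, and the node positions are perturbed slightly. Choose a perturbation under which all initial and goal edge lengths are below $\theta'\ell$. Require also that the nodes be distinct, and that no node lie on a nonincident edge or on the ray carrying another node's tail.

Scale positions and displacements by $\Lambda$. Replace each edge by a chain of $\lceil\theta'\Lambda\rceil$ links, and give each anchor a tail of $\lfloor\Lambda t/\delta\rfloor+1$ links. Using the third dimension, put each chain and each tail in its own horizontal plane, with consecutive planes $3\ell$ apart. Replace each node by a vertical path of agents, spaced $\ell$ apart, that meets all these planes. These agents share the node's displacement, and the node's chains and tail attach to them.

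Every initial link length is close to $\ell$. For large $\Lambda$, any two unlinked agents are separated by at least $\sqrt2$ times the shortest link, which exceeds $d$. The graph is therefore exactly the initial proximity graph.

Suppose that $E(\Lambda D,\Lambda t)\le\Lambda(\beta-11\theta d)$ along an unbounded sequence. Apply the argument of Step 1 of Lemma 3 to these tasks and divide by $\Lambda$. The vertical paths have a bounded number of links, so their contribution vanishes. A limit point solves the system that has no solution. Since $\theta$ can be arbitrarily small, the proposition follows. ∎

### E. Proof of Theorem 3

Appendix A works in any norm when $p$ and $F_0$ are replaced by zero, since $Y_1=x$ is then $\ell$-Lipschitz. This gives the speed $\min\{v,\varepsilon/\delta\}$.

For item 1, choose coordinates in which the norm is the maximum norm. In each coordinate, let $\bar x_i(t)$ be the median of $x_i(0)-vt$, $g_i$ and $x_i(0)+vt$. The median is $1$-Lipschitz in the maximum norm of its arguments, so all links have length at most $\ell$. The speed and error bounds are immediate.

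For item 2, put $\kappa=d/\ell$. Suppose that a protocol has guaranteed speed above $V=\varepsilon/\delta+\theta v$. Then $V<v$, and $E(D,D/V)=0$ for arbitrarily large $D$.

Consider a tree with node vectors $\xi_i$, nonzero edge vectors $q_\omega$, and anchors of norm one. Put

$$
L_\omega=\max\{\|q_\omega\|,\ \|q_\omega+\xi_{\omega^+}-\xi_{\omega^-}\|\}.
$$

Scale the tree by $D$, take $m_\omega=\lceil DL_\omega/\ell\rceil$, and apply Lemma 3 at $t=D/V$. Dividing by $D$ and passing to a limit gives a solution of

$$
\|z_i\|\le1/\theta,\qquad
\|q_\omega+z_{\omega^+}-z_{\omega^-}\|\le\kappa L_\omega,\qquad
\nu_i^\top z_i\ge\theta\ \text{ at anchors}. \tag{20}
$$

We construct a tree, depending only on $\theta$ and the norm, for which (20) has no solution when $\kappa$ is close to $1$.

The norm is differentiable on a dense set. Its gradients there have dual norm one, and the norm is the supremum of the corresponding linear functionals. Since the unit ball is not a parallelotope, there are more than $n$ pairwise nonparallel gradients. Choose a minimal dependent subset $\nu_0,\dots,\nu_m$ of them. Then $m\ge2$. After changes of sign, there are $c_k>0$ such that the vectors $\chi_k=c_k\nu_k$ sum to zero, and any $m$ of them are independent. Let $y_k$ be a unit vector at which the gradient is $\nu_k$.

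Say that a rooted tree *forces* $(\chi,f)$ if, for all $\kappa$ sufficiently close to $1$, every solution of (20) satisfies $\chi^\top z_{\rm root}\ge f$. A single anchor with displacement $\pm y_k$ and vector $\pm\nu_k$ forces $(\pm\chi_k,\theta\min_jc_j)$.

Suppose that all the pairs $(\pm\chi_k,f)$ can be forced, for some $f>0$, and fix $j$. For each $k\ne j$, take a tree with root $o_k$ that forces $(-\chi_k,f)$. Add a new root $o$. By independence, we can choose $\xi_o$ so that

$$
\nu_k^\top(\xi_{o_k}-\xi_o)=0\qquad(k\ne j).
$$

Join $o$ to $o_k$ by an edge with vector $-Ly_k$. Differentiability at $y_k$ gives $L_\omega=L+o(1)$ as $L\to\infty$. Applying $-\chi_k$ to the edge constraint gives

$$
-\chi_k^\top z_o\ge f-c_k(\kappa L_\omega-L)\ge\tfrac34f,
$$

provided that $L$ is first chosen large and $\kappa$ is then close to $1$. Summing over $k\ne j$ yields $\chi_j^\top z_o\ge\frac32f$. Negating all the data forces $(-\chi_j,\frac32f)$.

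After finitely many repetitions, $f>\max_kc_k/\theta$. This contradicts $\|z_o\|\le1/\theta$. ∎
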